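# Optimal Learning of Pseudospectra via Low-Rank Reductions of Transfer Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudospectra of stochastic dynamical systems are computed from transfer operators learned from data, but it has been unknown how accurately the data determine them. We find the minimax rate, up to constant factors, for one trajectory of length $n$ of a Markov chain on $[0,1]^d$ with an $s$-Hölder transition density, an unknown invariant measure and bounded numerical rank. Every $\varepsilon$-pseudospectrum contains the disc of radius $\varepsilon$, and the answer depends on the margin $\gamma$ kept from this disc. Let $\eta_n=n^{-s/(2s+d)}$ be the rate at which the operator itself can be learned. For margins below a constant multiple of $\eta_n$, the optimal error is $\eta_n$. For polynomially larger margins it is
$$\max_{j\ge1}\ \gamma^{1-j}\,n^{-j^2s/(2js+(j-1)d)},$$
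which is polynomially smaller than $\eta_n$ and has infinitely many phase transitions. At a fixed margin no rank assumption is needed, and the parametric rate is attainable exactly when $s\ge d/4$. The same rates govern the distance to instability.

## 1. Introduction

Pseudospectra measure how far the eigenvalues of a nonnormal operator can be trusted and how robust its stability is [1]. For an ergodic Markov chain with invariant measure $\pi$, the operator of interest is the deflated transfer operator $T_\pi$ on $\mathcal L^2_\pi$. In applications, both this operator and the norm in which its resolvent is measured must be inferred from a trajectory.

**The statistical barrier.** Kostić, Cvetković and Cvetković [2] reduce the pseudospectrum of a rank $r$ operator to a $2r\times2r$ eigenvalue problem, and use this to define an empirical $\mathcal L^2_\pi$-pseudospectrum. They give no error bound for it, and they name optimal learning bounds as an open direction. The usual route to such a bound is the fact that pseudospectral levels move by at most the norm of a perturbation. This route cannot beat the rate at which the whole operator is learned.

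**Earlier work.** Learning rates for transfer operators and their eigenvalues are given in [3, 4]. Residual methods yield convergent pseudospectral approximations, using in the stochastic case several transitions from each starting point [5]. Wormell [6] quantifies the sampling error of eigenvalues for a fixed dictionary. None of these works determines the best possible accuracy for pseudospectra.

In statistics, smooth functionals are known to be easier to estimate than the underlying parameter, and the exponent $4s/(4s+d)$ is familiar from quadratic functionals [7, 8]. From that literature we take Taylor expansion around a pilot estimate, sample splitting, and the truncation of multilinear terms across scales [8–11]. See also [12] for functionals of covariance operators.

**The open question.** *How accurately does one trajectory determine the pseudospectra of $T_\pi$, and can they be learned faster than $T_\pi$ itself?*

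**Our contributions.** Put
$$
\eta_n=n^{-s/(2s+d)},\qquad \beta_j=\frac{j^2s}{2js+(j-1)d},\qquad R_n(\gamma)=\max_{j\ge1}\gamma^{1-j}n^{-\beta_j}.\tag{1}
$$

(i) *A finite reduction.* Outside the discs $|z|\le\varepsilon+\gamma$, all $\varepsilon$-pseudospectra of an approximately low-rank operator are determined, exactly and stably, by one small matrix function.

(ii) *An optimal estimator.* We learn these pseudospectra simultaneously with error $O(R_n(\gamma))$, whenever the numerical rank is bounded and $\gamma$ exceeds $\eta_n$ by a power of $n$. This holds for all $s>0$ and all $d$, with $\pi$ unknown and without logarithmic losses.

(iii) *Matching lower bounds.* Every term in (1) is necessary. The $j$-th term comes from a chain of $j$ weak couplings whose combined effect on the resolvent has a sign that the data do not reveal. For margins below the order of $\eta_n$, the optimal error jumps to $\eta_n$.

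(iv) *Necessity of two-sided smoothness.* Regularity of the range of $T_\pi$ alone, as in the source conditions of kernel regression, does not even allow uniformly consistent estimation.

**Organization.** Section 2 sets up the problem. Section 3 proves the reduction, Section 4 the upper bounds, and Section 5 the lower bounds. They are combined in Theorem 4, the main result.

## 2. The problem and preliminaries

Let $\mathcal X=[0,1]^d$, $s>0$ and $L\ge2$. The $C^s$ norm is the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s+1-\lceil s\rceil)$-Hölder seminorms of the top derivatives. For a transition density $p$ with invariant density $\pi$, set
$$
[T_\pi f](x)=\int p(x,y)f(y)\,dy-\int f(y)\pi(y)\,dy,\qquad f\in\mathcal L^2_\pi .
$$
Let $\mathcal P$ consist of the transition densities with
$$
\|p\|_{C^s(\mathcal X^2)}\le L,\qquad \pi\ge1/L,\qquad \|T_\pi^t\|\le Le^{-t/L}\quad(t\ge0).
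$$
We observe a stationary trajectory $X_0,\dots,X_n$.

**Pseudospectra and margins.** Write $\mu(z)=\|(T_\pi-zI)^{-1}\|^{-1}$, with $\mu=0$ on the spectrum. The pseudospectrum is $\Lambda_\varepsilon(T_\pi)=\{\mu\le\varepsilon\}$, and the distance to instability is $\delta(T_\pi)=\min_{|z|=1}\mu(z)$.

Since $T_\pi$ is a compact contraction, $|z|-1\le\mu(z)\le|z|$. Thus the disc $|z|\le\varepsilon$ always lies in $\Lambda_\varepsilon(T_\pi)$. For a *margin* $\gamma\in[0,1]$ define
$$\mu_\gamma(z)=\min\{\mu(z),\,|z|-\gamma\}.$$
Then $\mu_0=\mu$. If $\sup_z|\hat\mu(z)-\mu_\gamma(z)|\le t$, then for every $\varepsilon\ge0$,
$$
\{\hat\mu\le\varepsilon-t\}\subseteq\Lambda_\varepsilon(T_\pi)\subseteq\{\hat\mu\le\varepsilon+t\}\qquad\text{within }\{|z|>\varepsilon+\gamma\}.
$$

**The risk.** Let $\sigma_i$ denote singular values. For $r\ge1$, let $\mathcal P(\gamma,r)$ consist of those $p\in\mathcal P$ with $\sigma_{r+1}(T_\pi)\le\gamma/2$. We study
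$$
\mathcal R_n(\gamma,r)=\inf_{\hat\mu}\ \sup_{p\in\mathcal P(\gamma,r)}\ \mathbb E\sup_{z\in\mathbb C}|\hat\mu(z)-\mu_\gamma(z)|,
$$
where the infimum is over all estimators. Because $\|T_\pi\|_{\rm HS}\le L$, we have $\mathcal P(\gamma,r)=\mathcal P$ for $r\ge4L^2/\gamma^2$.

Fix $\nu>0$, and put $J=\lceil1/\nu\rceil$ and $\alpha=s/d$. All constants, including those implicit in $\lesssim$, depend only on $s,d,L,\nu$, and $n$ is large in terms of these parameters. With $\vartheta=d/(2s+d)$,
$$
\beta_j=\frac{s}{2s+d}\Big(j+\vartheta+\frac{\vartheta^2}{j-\vartheta}\Big).\tag{2}
$$
Hence $n^{-\beta_j}\le\eta_n^j$. For $n^\nu\eta_n\le\gamma\le1$ it follows that $R_n(\gamma)\le\eta_n$, and that the maximum in (1) is attained at some $j\le J$.

**Probabilistic tools.** The first lemma is a standard consequence of geometric ergodicity.

**Lemma 1.** Let $p\in\mathcal P$.

(a) An average of $h(X_t,X_{t+1})$ over $N$ consecutive times has variance $\lesssim N^{-1}\iint|h|^2\,dx\,dy$.

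(b) The joint law of at most $n$ segments of the trajectory, separated by at least $\frac12\log^2n$ steps, is at most twice the product of their laws.

*Proof.* By the Markov property, the covariance at lag $t\ge1$ is at most $\|T_\pi^{t-1}\|\,\mathbb E|h(X_0,X_1)|^2$ in modulus. The density of $(X_0,X_1)$ is at most $L^2$, so (a) follows.

The kernel of $T_\pi$ with respect to $\pi$ is bounded by $L^2$. Hence the $t$-step density satisfies $|p_t(x,y)/\pi(y)-1|\le L^4\|T_\pi^{t-2}\|$. The density ratio in (b) is a product of one ratio $p_t/\pi$ for each gap. $\Box$

We also use two published results.

**Lemma 2** (Brailovskaya and van Handel [13, Section 2.3]). Let $X$ be a sum of independent centered Hermitian $D\times D$ matrices, each of norm at most $R$. Suppose that $\|\mathbb EX^2\|\le\varsigma^2$ and that the covariance matrix of the entries of $X$ has norm at most $w^2$. Then, with probability at least $1-2De^{-t}$ and a universal constant $C$,
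$$
\|X\|\le2\varsigma+C\big(\sqrt{w\varsigma}\,\log^{3/4}D+w\sqrt t+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\big).
$$

**Lemma 3** (Abbe and Boix-Adserà [14, Theorem 3.6]; see also [15]). Put independent uniform signs $\omega_u$ on the vertices of a finite graph. On each edge $e=uv$, observe a sign with conditional mean $b_e\omega_u\omega_v$, where $b_e\in[0,1]$ is known and the observations are independent given $\omega$. Then, for any two vertices,
$$
\mathbb E\big[\mathbb E[\omega_u\omega_v\mid\text{observations}]^2\big]\le\mathbb P\{u\text{ and }v\text{ are joined by an open path}\},
$$
where the edges are open independently with probabilities $b_e^2$.

Parallel edges are allowed: subdivide each one, and give one of its two halves the value $b_e=1$.

## 3. Pseudospectrum of approximately low-rank operators

Theorem 1 of [2] treats exact low rank, and truncating an operator to rank $r$ costs $\sigma_{r+1}$. We need errors far below this level, so we retain the tail through a Schur complement. This classical device (see [16]) gives a matrix function whose parameter ranges over a fixed bounded set, whatever $z$, $\varepsilon$ and $\gamma$ are.

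Let $A$ be a compact operator on an infinite-dimensional Hilbert space $\mathcal H$, and let $\gamma>0$. In this section $\mu$ and $\mu_\gamma$ refer to $A$. Let $W:\mathbb C^m\to\mathcal H$ be an isometry, put $Q=I-WW^*$, and assume $\|QAQ\|\le2\gamma/3$. For $\zeta\in\mathbb C^{2\times2}$ with $\|\zeta\|<3/2$, set
$$
\breve A=\begin{bmatrix}0&A\\A^*&0\end{bmatrix},\qquad \mathcal W=I_2\otimes W,\qquad B=\gamma^{-1}\zeta\otimes Q,\qquad G=\sum_{i\ge0}(-B\breve A)^iB .
$$
The series converges because $\|B\|\,\|QAQ\|<1$, and $(I+B\breve A)^{-1}=I-G\breve A$. Therefore
$$
F(\zeta,A)=\mathcal W^*\breve A(I+B\breve A)^{-1}\mathcal W=\mathcal W^*(\breve A-\breve AG\breve A)\mathcal W\in\mathbb C^{2m\times2m}
$$
is holomorphic in $\zeta$.

**Theorem 1.** For $0\le\varepsilon\le|z|-\gamma$, let
$$
H=\begin{bmatrix}\varepsilon&-z\\-\bar z&\varepsilon\end{bmatrix},\qquad \mathcal M(z,\varepsilon)=H\otimes I_m+F(\gamma H^{-1},A).
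$$
This matrix is Hermitian. If $\lambda_m$ denotes the $m$-th smallest eigenvalue, then
$$
\mu_\gamma(z)=\inf\{\varepsilon\in[0,|z|-\gamma]:\ \lambda_m(\mathcal M(z,\varepsilon))\ge0\},\tag{3}
$$
where $\inf\emptyset=|z|-\gamma$. Replacing $F$ by the Hermitian part of another function $\hat F$ changes the right side, for every $z$, by at most $\sup_{\|\zeta\|\le1}\|\hat F(\zeta)-F(\zeta,A)\|$.

*Proof.* The eigenvalues of $H$ are $\varepsilon\pm|z|$, so $\|\gamma H^{-1}\|\le1$. Let $\mathcal D$ be the Hermitian dilation of $A-zI$, so that $\mathcal D+\varepsilon I=H\otimes I+\breve A$.

For $\zeta=\gamma H^{-1}$, the operator $G$ inverts the compression of $\mathcal D+\varepsilon I$ to the range of $I_2\otimes Q$. Thus $\mathcal M$ is the corresponding Schur complement. It is Hermitian, it is singular exactly when $\mathcal D+\varepsilon I$ is not invertible, and
$$
\partial_\varepsilon\mathcal M=I+\mathcal W^*\breve AG^2\breve A\mathcal W\succeq I .
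$$

Conjugation by $\operatorname{diag}(I,-I)$ changes the signs of both $\mathcal D$ and $\mathcal M(z,0)$, so their spectra are symmetric. Since $\|\mathcal D^{-1}\|^{-1}=\mu(z)$, the first $\varepsilon\ge0$ at which $\mathcal D+\varepsilon I$ fails to be invertible is $\mu(z)$.

At $\varepsilon=0$ we have $\lambda_m=-\lambda_{m+1}\le0$, and all eigenvalues of $\mathcal M$ increase with slope at least one. So $\mathcal M$ first becomes singular when $\lambda_m$ vanishes, which proves (3). By Weyl's inequality, an error $t$ in $F$ changes $\lambda_m$ by at most $t$. By the slope bound, it changes the infimum by at most $t$. $\Box$

## 4. Learning the pseudospectrum from a trajectory

Let $q(x,y)=\pi(x)p(x,y)$ and $\theta=(\pi,q)$. We identify kernels with integral operators on $L^2(\mathcal X,dx)$, and functions with multiplication operators. The map $f\mapsto\sqrt\pi f$ shows that $T_\pi$ is unitarily equivalent to
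$$
A(\theta)=\pi^{-1/2}\,q\,\pi^{-1/2}-\pi^{1/2}\,\mathbf 1\,\pi^{1/2},\tag{4}
$$
where $\mathbf 1$ is the constant kernel. For a pair $\Delta=(\Delta^\pi,\Delta^q)$, write $\|\Delta\|=\|\Delta^\pi\|_\infty+\|\Delta^q\|_{\rm op}$. For a suitable constant $L'$, all pairs arising from $\mathcal P$ belong to the set of real pairs
$$\Theta=\{(\pi,q):\ \|\pi\|_{C^s}\le L,\ \|q\|_{C^s}\le L',\ \pi\ge1/L\}.$$

**Scales and sample splitting.** Let $k_0$ be the smallest power of $2^d$ with $k_0^{1+2\alpha}\ge n$, and let $k_l=2^{ld}k_0$. Then $k_0^{-\alpha}\asymp\sqrt{k_0/n}\asymp\eta_n$.

Let $P_l$ be the orthogonal projection onto piecewise polynomials of degree less than $\lceil s\rceil$ on the partition of $\mathcal X$ into $k_l$ equal cubes. These projections are uniformly bounded on $L^\infty$, and $\int|P_l(x,y)|^2dy\lesssim k_l$. Set
$$\Pi_l\theta=(P_l\pi,P_lqP_l),\qquad D_0=\Pi_0,\qquad D_l=\Pi_l-\Pi_{l-1}.$$
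By Taylor's theorem, both components of $\theta-\Pi_l\theta$ are uniformly $O(k_l^{-\alpha})$ for $\theta\in\Theta$.

Cut the trajectory into $2J+2$ nearly equal segments and keep every other one. For $i=0,\dots,J$, let $\hat\theta^{\,i}$ consist of the empirical measures of $X_t$ and of $(X_t,X_{t+1})$ on the $i$-th retained segment. The projections act on measures through their kernels. By Lemma 1(b), we may treat these segments as independent, at the cost of a factor two in the risk.

Let $\xi_l=D_l(\hat\theta^{\,i}-\theta)$, with $i$ suppressed. For fixed $x$ and $f,g\in L^2$, Lemma 1(a) gives
$$
\mathbb E|\xi_l^\pi(x)|^2\lesssim\frac{k_l}n,\qquad \mathbb E|(\xi_l^qf)(x)|^2\lesssim\frac{k_l}n\|f\|^2,\tag{5}
$$
$$
\mathbb E\Big|\int\xi_l^\pi f\Big|^2\lesssim\frac{\|f\|^2}n,\qquad \mathbb E|\langle g,\xi_l^qf\rangle|^2\lesssim\frac{\|f\|^2\|g\|^2}n.\tag{6}
$$
For example, the second bound in (5) uses $h(u,v)=P_l(x,u)(P_lf)(v)$ and its analogue for $l-1$. The same bounds hold for transposed kernels, and with $\Pi_l$ in place of $D_l$.

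**Lemma 4.** With probability $1-O(1/n)$, we have $\|\xi_0^q\|_{\rm op}\lesssim\eta_n$ and $\|\xi_0^\pi\|_\infty\lesssim\eta_n\sqrt{\log n}$.

*Proof.* Split the segment into runs of length $\lceil\log^2n\rceil$, and sum separately over odd and even runs. By Lemma 1(b), the terms of each sum may be taken independent.

Choose an orthonormal basis of the range of $P_0$ whose elements are each supported in one cube. In this basis, apply Lemma 2 with $t=3\log n$ to the Hermitian dilation of each sum. Lemma 1(a) allows $w\asymp n^{-1/2}$ and $\varsigma\asymp\sqrt{k_0/n}\asymp\eta_n$. Also $R\lesssim(k_0/n)\log^2n$. Both $w/\eta_n$ and $R/\eta_n$ are polynomially small, so the first bound follows.

By Bernstein's inequality and a union bound, all coefficients of $\xi_0^\pi$ are $O(\sqrt{\log n/n})$ with the required probability. The basis functions are $O(\sqrt{k_0})$, which gives the second bound. $\Box$

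**The pilot.** Assume now that $n^\nu\eta_n\le\gamma\le1$ and $p\in\mathcal P(\gamma,r)$. Let $\tilde\theta=(\tilde\pi,\tilde q)$ minimize $\|\Pi_0(\hat\theta^{\,0}-\tilde\theta)\|$ over a finite $1/n$-net of $\Theta$ in the sup norm. Put
$$\Delta=\theta-\tilde\theta,\qquad\Delta_l=D_l\Delta,\qquad e_n=\eta_n\log n.$$
We condition on segment $0$ and work on the event of Lemma 4. There,
$$
\|\Delta\|\le e_n,\qquad\|\Delta_0\|\lesssim e_n,\qquad\|\Delta_l\|\lesssim k_l^{-\alpha}\ \ (l\ge1),\qquad\|\Delta_l^q\|_\infty\lesssim e_n^{\alpha/(1+\alpha)}\ \ (l\ge0).\tag{7}
$$
The first three bounds follow from the choice of $\tilde\theta$ and the approximation property. For the last, projection onto any dyadic partition with $k$ cubes gives $\|\Delta^q\|_\infty\lesssim k\|\Delta^q\|_{\rm op}+k^{-\alpha}$. Take $k\asymp e_n^{-1/(1+\alpha)}$.

Write $A=A(\theta)$, $A_0=A(\tilde\theta)$ and $E=A-A_0$. Then $\|E\|\lesssim e_n$, so $\sigma_{r+1}(A_0)\le0.6\gamma$. Let $W$ be an isometry onto a $2r$-dimensional space containing the $r$ leading left and right singular functions of $A_0$. Then
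$$\|QA_0\|,\ \|A_0Q\|\le0.6\gamma,\qquad\|QAQ\|\le2\gamma/3.$$
By Theorem 1, it remains to estimate $F(\cdot,A)$.

**The expansion.** Let $G_0$ be the operator $G$ formed from $A_0$, and let
$$Y=\mathcal W^*(I-\breve A_0G_0),\qquad Z=(I-G_0\breve A_0)\mathcal W.$$
For $\|\zeta\|<3/2$ we have $\|G_0\|\le15/\gamma$ and $\|Y\|,\|Z\|\le10$. The identity
$$\breve A(I+B\breve A)^{-1}-\breve A_0(I+B\breve A_0)^{-1}=(I+\breve A_0B)^{-1}\breve E\,(I+B\breve A)^{-1}$$
and the factorization $I+B\breve A=(I+B\breve A_0)(I+G_0\breve E)$ give
$$
F(\zeta,A)-F(\zeta,A_0)=\sum_{i\ge0}Y\breve E(-G_0\breve E)^iZ.\tag{8}
$$

Expand the powers of $\tilde\pi+\Delta^\pi$ in (4) by the binomial series. This writes $E$ as a linear combination of *factors*
$$
\tilde\pi^{\,c}(\Delta^\pi)^{u}\,K\,(\Delta^\pi)^{u'}\tilde\pi^{\,c'},\qquad K\in\{\tilde q,\mathbf 1,\Delta^q\},\tag{9}
$$
each of degree at least one in $\Delta$. The part of degree $j$ has norm at most $(C\|\Delta\|)^j$. Substitute this into (8) and collect terms by degree. Since $j$ has $2^{j-1}$ ordered partitions,
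$$
F(\zeta,A)=F(\zeta,A_0)+\sum_{j\ge1}F_j(\Delta,\dots,\Delta),\qquad\|F_j(\Delta_{(1)},\dots,\Delta_{(j)})\|\le C^j\gamma^{1-j}\prod_i\|\Delta_{(i)}\|.\tag{10}
$$
Here $F_j$ is made multilinear by numbering the occurrences of $\Delta$ from left to right. We call these occurrences *slots*. The forms $F_j$ are holomorphic in $\zeta$ and depend on the data only through the pilot.

For $j\le J$, each entry of $F_j$ is a combination, with bounded coefficients, of boundedly many *words*
$$
\langle y,\ \Phi_1\Gamma_1\Phi_2\cdots\Gamma_{i-1}\Phi_i\,y'\rangle,\qquad\|y\|,\|y'\|\lesssim1,\qquad\|\Gamma_h\|\lesssim1/\gamma.\tag{11}
$$
The $\Phi_h$ are factors (9) or their transposes, with degrees adding up to $j$.

**The estimator.** For a tuple of scales $\mathbf l=(l_1,\dots,l_j)\in\mathbb N_0^j$, let $k_{\max}=\max_ik_{l_i}$ and
$$
b(\mathbf l)=\prod_ik_{l_i}^{-\alpha},\qquad v(\mathbf l)=k_{\max}^{-1/2}\prod_i\sqrt{k_{l_i}/n},\qquad I_j=\{\mathbf l:\ v(\mathbf l)\le b(\mathbf l)\}.
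$$
Up to the factor $\gamma^{1-j}$, the number $b$ is the size of a term and $v$ is the error of estimating it. We estimate the terms for which this is worthwhile, using a different segment in each slot:
$$
\hat F(\zeta)=F(\zeta,A_0)+\sum_{j=1}^J\sum_{\mathbf l\in I_j}F_j\big(D_{l_1}(\hat\theta^{\,1}-\tilde\theta),\dots,D_{l_j}(\hat\theta^{\,j}-\tilde\theta)\big).\tag{12}
$$
Define $\hat\mu_\gamma$ by inserting the Hermitian part of $\hat F$ into (3) and clipping to $[|z|-1,|z|]$. If $\sigma_{r+1}(A_0)>0.6\gamma$, set $\hat\mu_\gamma(z)=|z|-\gamma$.

**Lemma 5.** Let $j\le J$.

(a) We have $|I_j|\lesssim\log^jn$. Every subtuple of length $m\ge1$ of an element of $I_j$ belongs to $I_m$.

(b) If $j\ge2$, then $\sum_{\mathbf l\in\mathbb N_0^j}\min\{b(\mathbf l),v(\mathbf l)\}\lesssim n^{-\beta_j}$.

*Proof.* (a) Put $x_l=k_l^{1+2\alpha}/n\ge1$. Then $(v/b)^2=k_{\max}^{-1}\prod_ix_{l_i}$. Membership in $I_j$ therefore forces $k_{\max}^{2\alpha}\le n$, which gives the count.

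Deleting an entry preserves membership if $k_{\max}$ is unchanged. If the maximal entry is deleted, the remaining product of the $x_{l_i}$ is at most $nk_{\max}^{-2\alpha}\le k_0$. So membership is preserved in this case too.

(b) Write $l_i=l_{\max}-u_i$ and $|u|=\sum u_i$. Let $k$ be the geometric mean of the $k_{l_i}$. Then
$$
b=k^{-j\alpha},\qquad v=c_uk^{(j-1)/2},\qquad c_u=n^{-j/2}\,2^{-d|u|/(2j)}.
$$
For fixed $u$, as $l_{\max}$ increases, $b$ decreases and $v$ increases geometrically. The sum of their minima is thus at most a constant times their common value at the crossing point, which is $c_u^{\,2j\alpha/(2j\alpha+j-1)}$. This equals $n^{-\beta_j}$ times a factor decaying exponentially in $|u|$. Summing over $u$ completes the proof. $\Box$

The next lemma shows that the noise at the finest scale costs only $n^{-1/2}$, even though $\pi$ is unknown.

**Lemma 6.** Consider a word (11) of degree $j\le J$, a tuple $\mathbf l$, and a set $S$ of $m\ge1$ slots. Fill slot $i$ with $D_{l_i}(\hat\theta^{\,i}-\theta)$ if $i\in S$, and with $\Delta_{l_i}$ otherwise. The resulting random variable $\mathsf w$ satisfies
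$$
(\mathbb E|\mathsf w|^2)^{1/2}\lesssim\gamma^{1-m}\,v(\mathbf l_S)\cdot\begin{cases}1,&m=j,\\ n^{-c},&m<j,\end{cases}
$$
where $\mathbf l_S$ is the subtuple indexed by $S$ and $c>0$ is a constant.

*Proof.* By (5), applying a random slot of scale $l$ to an independent function multiplies its root mean square $L^2$ norm by at most $C\sqrt{k_l/n}$. By (7), a deterministic slot multiplies it by at most $Ce_n$. Single out a random slot $\xi$ of maximal scale.

Suppose first that it is a kernel slot. Then $\mathsf w=\langle g,\xi^qf\rangle$, possibly with a transposed kernel, where $f$, $g$ and $\xi$ are independent. There are at most $j-1$ operators $\Gamma_h$, so (6) gives the bound
$$
\gamma^{1-j}e_n^{\,j-m}v(\mathbf l_S)=\gamma^{1-m}(e_n/\gamma)^{j-m}v(\mathbf l_S).\tag{13}
$$

Suppose next that it is a multiplication slot. After taking adjoints if necessary, it lies to the left of the kernel $K$ of its factor. Multiplications commute, so $\mathsf w=\int\xi^\pi\,g\cdot Kf$, where $g$, $K$, $f$ and $\xi$ are independent. By (6),
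$$
\mathbb E|\mathsf w|^2\lesssim n^{-1}\,\mathbb E\|g\|^2\,\sup_x\mathbb E|(Kf)(x)|^2 .
$$
The supremum is $\lesssim c_K^2\,\mathbb E\|f\|^2$. For the bounded kernels $\tilde q$ and $\mathbf 1$ we may take $c_K=1$. For a random kernel of scale $l$, (5) gives $c_K=\sqrt{k_l/n}$. In these cases we again obtain (13).

For $K=\Delta_l^q$, (7) gives $c_K=e_n^{\alpha/(1+\alpha)}$. The factor then contains at least two slots, so there are at most $j-2$ operators $\Gamma_h$. The bound becomes
$$\gamma^{1-m}(e_n/\gamma)^{j-m-1}\,e_n^{\alpha/(1+\alpha)}\,v(\mathbf l_S).$$
This case occurs only when $m<j$. Since $e_n/\gamma\le n^{-\nu}\log n$, the lemma follows. $\Box$

**Theorem 2.** (a) For $n^\nu\eta_n\le\gamma\le1$ and $p\in\mathcal P(\gamma,r)$,
$$\mathbb E\sup_z|\hat\mu_\gamma(z)-\mu_\gamma(z)|\lesssim r\,R_n(\gamma).$$
(b) There is an estimator with $\mathbb E\sup_z|\hat\mu(z)-\mu(z)|\lesssim\eta_n$ for all $p\in\mathcal P$.

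*Proof.* After clipping, the loss is at most one. The exceptional event of Lemma 4 therefore contributes $O(1/n)$.

(a) Fix $\zeta$ with $\|\zeta\|<3/2$, and fix one entry of $\hat F(\zeta)-F(\zeta,A)$. It has three parts.

*Degrees above $J$.* By (10), these contribute $O((e_n/\gamma)^{J+1})=O(n^{-1/2})$.

*Omitted tuples.* The zero tuple belongs to $I_j$, because $x_0\lesssim1$. For $\mathbf l\notin I_j$, let $\mathbf l'$ be its subtuple of nonzero entries, and let $m\ge1$ be its length. Using $x_0\lesssim1$ again, we get $b(\mathbf l')\lesssim v(\mathbf l')$. By (7) and (10), the omitted term is
$$\lesssim\gamma^{1-j}e_n^{\,j-m}b(\mathbf l')\le\gamma^{1-m}b(\mathbf l').$$
The sum of $b(\mathbf l')$ over such tuples is $O(n^{-\beta_m})$. For $m\ge2$ this is Lemma 5(b). For $m=1$ it is a geometric series with terms $O(n^{-1/2})$. Each $\mathbf l'$ arises boundedly many times, so the total is $O(R_n(\gamma))$.

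*Noise.* In (12), write each argument as $\Delta_{l_i}+\xi_{l_i}$ and expand. Let $m\ge1$ be the number of random slots. We bound root mean squares.

- If $m=j\ge2$, Lemmas 6 and 5(b) give $\gamma^{1-j}\sum_{I_j}v\lesssim\gamma^{1-j}n^{-\beta_j}$.
- If $m=j=1$, the set $I_1$ is an interval $\{0,\dots,l_*\}$, and the sum telescopes to $F_1(\Pi_{l_*}(\hat\theta^{\,1}-\theta))$. Since (6) holds for $\Pi_{l_*}$, the proof of Lemma 6 gives $O(n^{-1/2})$.
- If $m<j$, then $\mathbf l_S\in I_m$ by Lemma 5(a), so $v(\mathbf l_S)\lesssim n^{-\beta_m}$. The factor $n^{-c}$ in Lemma 6 absorbs the $O(\log^jn)$ terms.

Thus every entry has root mean square $O(R_n(\gamma))$, uniformly in $\|\zeta\|<3/2$. The $(4r)^2$ entries are holomorphic, so the mean value inequality gives
$$
\mathbb E\sup_{\|\zeta\|\le1}\|\hat F-F\|^2\lesssim\int_{\|\zeta\|<3/2}\mathbb E\|\hat F-F\|_{\rm HS}^2\,d\zeta\lesssim r^2R_n(\gamma)^2 .
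$$
Theorem 1 now proves (a).

(b) Let $(\bar\pi,\bar q)$ be $\Pi_0\hat\theta^{\,0}$, with its first component clipped to $[1/L,L]$. Since $q$ is bounded,
$$
\|A(\bar\pi,\bar q)-A(\pi,q)\|\le\|A(\bar\pi,\bar q)-A(\bar\pi,q)\|+\|A(\bar\pi,q)-A(\pi,q)\|_{\rm HS}\lesssim\|\bar q-q\|_{\rm op}+\|\bar\pi-\pi\|_{L^2}.
$$
The first term is $O(\eta_n)$ on the event of Lemma 4. The second has expectation $O(\eta_n)$ by (5). Since $\mu(z)$ is 1-Lipschitz in the operator, the clipped function $\mu$ of $A(\bar\pi,\bar q)$ is the required estimator. $\Box$

The margin does not have to be chosen in advance. Write $g(z)=|z|-\mu(z)$.

**Corollary 1.** Suppose that $p\in\mathcal P(n^\nu\eta_n,r)$. There are a single estimator $\hat\mu$ and an event $\Omega$ of probability $1-O(rn^{-\nu})$ such that, for every $t\in[3n^\nu\eta_n,1]$,
$$\mathbb E\Big[1_\Omega\sup_{z:\ t\le g(z)\le2t}|\hat\mu(z)-\mu(z)|\Big]\lesssim r\,R_n(t).$$

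*Proof.* Consider the margins $\gamma=2^in^\nu\eta_n\le1$ with $i\ge0$. At each $z$, use $\hat\mu_\gamma(z)$ for the largest $\gamma$ satisfying $|z|-\hat\mu_\gamma(z)\ge2\gamma$. If there is none, use the smallest margin.

Let $\Omega$ be the event that each $\hat\mu_\gamma$ has uniform error below $\gamma$. By Markov's inequality, its complement has probability $\lesssim r\sum_\gamma\eta_n/\gamma\lesssim rn^{-\nu}$.

On $\Omega$, the condition holds when $g(z)\ge3\gamma$ and fails when $g(z)\le\gamma$. So the selected margin lies in $(g(z)/6,g(z))$, and there $\mu_\gamma(z)=\mu(z)$. At most four margins occur for $t\le g(z)\le2t$, and Theorem 2 applies to each. $\Box$

## 5. Lower bounds and the minimax rate

All our examples have a uniform invariant density and spectrum $\{0\}$. The difficulty therefore remains when both are known in advance.

**The models.** Fix disjoint equal cubes in the interior of the half $\{x_1<1/2\}$ of $\mathcal X$, and call them *layers* $0,1,\dots,J+1$. A *coarse* layer consists of a single cell. A *fine* layer is divided into $k$ equal cubic cells, each carrying an independent uniform sign.

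For layer $u$, put a rescaled copy of a fixed smooth nonnegative bump in each cell, multiplied by the sign of the cell if the layer is fine. Extend the sum oddly under the reflection $x_1\mapsto1-x_1$, and normalize it in $L^2$. The resulting functions $f_u$ are orthonormal, uniformly bounded and of mean zero. Consider
$$
p=1+h,\qquad h(x,y)=\sum_{u\text{ even},\ v\text{ odd}}w_{uv}f_u(x)f_v(y).\tag{14}
$$
A term has $C^s$ norm $\lesssim|w_{uv}|k^\alpha$, and $\lesssim|w_{uv}|$ if both of its layers are coarse. If $\|h\|_{C^s}\le1/2$, then $p\in\mathcal P$, $\pi=1$, and $T_\pi=h$ has square zero.

Such an operator is an orthogonal sum of $2\times2$ nilpotent blocks and a zero operator. With $\lambda=\|T_\pi\|$, this gives
$$
\mu(z)=\sqrt{|z|^2+\lambda^2/4}-\lambda/2 .
$$
Consequently,
$$
|z|-\mu(z)\ge3\lambda/8\quad\text{and}\quad\partial_\lambda\mu(z)\le-1/4\qquad\text{for }\lambda\le|z|.\tag{15}
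$$

Write $X_t=(\bar X_t,\chi_t)$, where $\bar X_t$ is $X_t$ folded into the half cube and $\chi_t=\pm1$ records its side. The likelihood of the trajectory is
$$
\prod_{t<n}\big(1+\chi_t\chi_{t+1}h(\bar X_t,\bar X_{t+1})\big).\tag{16}
$$
Thus, whatever $h$ is, $\chi_0$ and the points $\bar X_t$ are independent and uniform. Given these variables and $h$, the products $\chi_t\chi_{t+1}$ are independent, with means $h(\bar X_t,\bar X_{t+1})$. Also, two consecutive transitions cannot both lead from an even layer to an odd layer.

**Theorem 3.** There is $c>0$ such that every estimator satisfies the following.

(a) If $n^\nu\eta_n\le\gamma\le c$ and $|z|\ge8\gamma$, then $\sup_{\mathcal P(\gamma,1)}\mathbb E|\hat\mu(z)-\mu_\gamma(z)|\gtrsim R_n(\gamma)$.

(b) If $0\le\gamma\le c\eta_n$, then $\sup_{\mathcal P(\gamma,1)}\mathbb E|\hat\mu(1)-\mu_\gamma(1)|\gtrsim\eta_n$.

*Proof.* Let $c_0>0$ be a small constant.

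(a) We use operators with $\lambda\in[4\gamma,8\gamma]$. By (15), $\mu_\gamma(z)=\mu(z)$ for these operators. It suffices, for each $j\le J$, to produce two values of $\lambda$ at distance $\gtrsim\gamma^{1-j}n^{-\beta_j}$ that cannot be distinguished with average error probability below $1/4$.

For $j=1$, take $h=\lambda f_0\otimes f_1$ with coarse layers and $\lambda\in\{4\gamma,\,4\gamma+c_0n^{-1/2}\}$. The Kullback–Leibler divergence between the two trajectory laws is at most $2c_0^2$, so Pinsker's inequality applies.

*Construction for $j\ge2$.* Let $k$ be the smallest $d$-th power of an integer with $k^{1+2\alpha-1/j}\ge n$, and let $a=c_0k^{-\alpha}$. Then
$$
a\le\eta_n,\qquad a^j\asymp n^{-\beta_j},\qquad na^2/k\le c_0^2\,k^{-1/j}.\tag{17}
$$
Let $m$ be the even number among $j+1$ and $j+2$. Arrange layers $0,\dots,m-1$ in a cycle. Layers $1,\dots,j-1$ are fine and the others are coarse.

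Give the $j$ *weak links* $\{0,1\},\dots,\{j-1,j\}$ the weight $a$. Multiply the first and last of these weights by further independent uniform signs $\omega_0$ and $\omega_j$. Give the remaining one or two links of the cycle the weight $4\gamma$. All other weights in (14) are zero.

We have $\|h\|_{C^s}\lesssim c_0+\gamma$. The links of weight $4\gamma$ form a rank one operator, so $\sigma_2(T_\pi)\le2a\le\gamma/2$. Hence $p\in\mathcal P(\gamma,1)$ when $c_0$ and $c$ are small.

*Separation.* The norm of $T_\pi$ is the largest eigenvalue of the weighted adjacency matrix of the cycle. Up to conjugation by a diagonal sign matrix, this matrix depends only on $\tau=\omega_0\omega_j$. Call it $M_\tau$, and call its largest eigenvalue $\lambda_\tau$. Then $4\gamma\le\lambda_-\le\lambda_+\le8\gamma$.

In the expansion of $\det(\lambda I-M_\tau)$, only the two cyclic permutations depend on $\tau$. Together they contribute $-2\tau a^j(4\gamma)^{m-j}$. Therefore
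$$
4a^j(4\gamma)^{m-j}=\det(\lambda_+I-M_-)\le(\lambda_+-\lambda_-)(16\gamma)^{m-1},
$$
and so $\lambda_+-\lambda_-\gtrsim\gamma^{1-j}n^{-\beta_j}$.

*Indistinguishability.* Condition on the points $\bar X_t$. Form a multigraph whose vertices are the fine cells and the layers $0$ and $j$, each with its sign. For every transition from an even to an odd layer along a weak link, draw an edge between the two cells visited.

By (16), the product $\chi_t\chi_{t+1}$ on such an edge is an observation as in Lemma 3, with $b_e\le Ca$. All other observations are independent of the signs.

A self-avoiding path from $0$ to $j$ has $\ell\ge j$ edges, and its $\ell-1$ interior vertices are fine cells. There are at most $2^\ell$ choices for its sequence of layers, and at most $n^\ell$ choices for the times of its edges. These times are distinct and no two are consecutive, so they involve $2\ell$ independent points $\bar X_t$.

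At each interior vertex, two of these points must fall into the same cell of a specified fine layer. This has probability at most $1/k$, and different interior vertices use disjoint pairs of points. By Lemma 3, a union bound and (17),
$$
\mathbb E\big[\mathbb E[\tau\mid X_0,\dots,X_n]^2\big]\le\sum_{\ell\ge j}(Cna^2)^\ell k^{1-\ell}\le\sum_{\ell\ge j}(Cc_0^2)^\ell k^{1-\ell/j}\le\frac14
$$
for small $c_0$. Every guess of $\tau$ therefore fails with probability at least
$$\tfrac12\big(1-\mathbb E\big|\mathbb E[\tau\mid X_0,\dots,X_n]\big|\big)\ge\tfrac14.$$

(b) We use the second moment argument familiar from spiked matrix models [17]. Let $k$ be the smallest $d$-th power of an integer with $k^{1+2\alpha}\ge n$, and let $a=c_0k^{-\alpha}\asymp\eta_n$. Compare $h=0$ with the mixture $h=af_0\otimes f_1$, where both layers are fine.

For two independent draws $h$ and $h'$, we have $\varrho:=\iint hh'=a^2UV$, where $U$ and $V$ are independent averages of $k$ uniform signs. By (16), the second moment of the mixture likelihood ratio under $h=0$ is
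$$
\mathbb E\prod_{t<n}\big(1+(hh')(\bar X_t,\bar X_{t+1})\big)=\sum_{0\le i\le(n+1)/2}\binom{n+1-i}{i}\mathbb E\varrho^i\le\mathbb Ee^{n\varrho}.\tag{18}
$$
The equality holds because products at consecutive times vanish. The inequality uses $\mathbb E\varrho^i\ge0$. Since $\sqrt kU$ and $\sqrt kV$ are 1-subgaussian and $na^2\le c_0^2k$,
$$
\mathbb Ee^{n\varrho}\le\mathbb E\exp\Big(\frac{n^2a^4U^2}{2k}\Big)\le(1-c_0^4)^{-1/2}.
$$
For small $c_0$, the two laws are within total variation $1/2$. By (15), their values of $\mu_\gamma(1)$ differ by at least $a/8$ whenever $\gamma\le a/4$. $\Box$

We can now state the main result.

**Theorem 4.** For all $s>0$, $d\ge1$, $L\ge2$ and $\nu>0$, there are $c,C,n_0>0$ such that, for all $n\ge n_0$ and $r\ge1$,
$$
\begin{aligned}
c\,R_n(\gamma)&\le\mathcal R_n(\gamma,r)\le C\,r\,R_n(\gamma)&&\text{if }n^\nu\eta_n\le\gamma\le c,\\
c\,\eta_n&\le\mathcal R_n(\gamma,r)\le C\,\eta_n&&\text{if }0\le\gamma\le c\,\eta_n .
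\end{aligned}
$$
The same bounds hold for estimating $\min\{\delta(T_\pi),1-\gamma\}$. For each sufficiently small fixed $\gamma>0$, the minimax risk over the whole class $\mathcal P$ is of order $n^{-1/2}+n^{-4s/(4s+d)}$, with constants depending also on $\gamma$.

*Proof.* Combine Theorems 2 and 3. For the distance to instability, note that $\min\{\delta(T_\pi),1-\gamma\}=\min_{|z|=1}\mu_\gamma(z)$, and that this equals $\mu_\gamma(1)$ in the models (14).

For the last statement, take $r=\lceil4L^2/\gamma^2\rceil$ and $\nu<s/(2s+d)$. We have $\beta_1=1/2$ and $\beta_2=4s/(4s+d)$, while (2) gives $\beta_j>\beta_2$ for $j\ge3$. $\Box$

The proof of Theorem 3(b) also shows that $T_\pi$ cannot be learned in operator norm faster than $\eta_n$, even in rank one. So the rate $R_n(\gamma)$ cannot be obtained from any operator norm bound.

**Example 1.** Fix $r$ and let $\gamma=n^{-t}$. For $0<t<s/(2s+d)$, the minimax exponent is $\min_j\{\beta_j-(j-1)t\}$. By (2), the differences $\beta_{j+1}-\beta_j$ increase strictly to $s/(2s+d)$ and are positive for $j\ge2$. Hence every $j\ge2$ gives the minimum on an interval of its own. For $s=1$ and $d=8$, the exponents are as follows.

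| Range of $t$ | Minimax exponent |
|---|---|
| $0<t\le5/66$ | $1/3-t$ |
| $5/66\le t\le1/11$ | $9/22-2t$ |
| $1/11\le t\le2/21$ | $1/2-3t$ |
| $\vdots$ | $\vdots$ |
| $t\uparrow1/10$ | tends to $9/50$ |
| $t>1/10$ | $1/10$ |

Here the operator is learned at rate $n^{-1/10}$, while its pseudospectra at a fixed margin are learned at rate $n^{-1/3}$.

Finally, smoothness of $p$ in its second variable cannot be dropped.

**Proposition 1.** There are a smooth function $f_0$ and a constant $c>0$ with the following property. Consider the chains with $1/2\le p\le3/2$, uniform invariant density, $T_\pi^2=0$, and range of $T_\pi$ contained in $\operatorname{span}(f_0)$. For every $n$, every estimator of $\delta(T_\pi)$ has worst-case expected error at least $c$ on this class.

*Proof.* Compare $h=0$ with $h=af_0\otimes f_1$, where $a$ is a small constant, layer $0$ is coarse and layer $1$ is fine. In (18) we now have $\varrho=a^2V$, so the second moment is at most $\exp(n^2a^4/(2k))$. This tends to one as $k\to\infty$. By (15), the two distances to instability differ by at least $3a/8$. $\Box$

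## 6. Concluding remarks

Theorem 4 gives the optimal learning bounds asked for in [2], for Hölder transition densities on a cube. Away from the disc that they always contain, pseudospectra can be learned polynomially faster than the operator. As the margin approaches $\eta_n$, ever longer chains of weak couplings determine the error. Below that threshold, the problem is as hard as learning the operator.

Several questions remain open. We have not located the jump inside the window $c\eta_n<\gamma<n^\nu\eta_n$. The bounds differ by the factor $r$, which is polylogarithmic for exponentially decaying singular values, and the sharp dependence on a growing rank is unknown. The estimator also uses $s$ and $L$ and was not designed for speed. It would be useful to have an adaptive version with a cost comparable to that of the low-rank algorithms in [2].

## References

[1] L. N. Trefethen, M. Embree, *Spectra and Pseudospectra*, Princeton University Press, 2005.

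[2] V. R. Kostić, Lj. Cvetković, D. Lj. Cvetković, Scalable pseudospectral analysis via low-rank approximations of dynamical systems, arXiv:2602.01721.

[3] V. R. Kostić, K. Lounici, P. Novelli, M. Pontil, Sharp spectral rates for Koopman operator learning, *NeurIPS*, 2023.

[4] O. Kachaiev, S. Villa, L. Rosasco, Learning ergodic dynamical systems from a finite trajectory, arXiv:2607.22399.

[5] M. J. Colbrook, Q. Li, R. V. Raut, A. Townsend, Beyond expectations: residual dynamic mode decomposition and variance for stochastic dynamical systems, *Nonlinear Dynamics* 112 (2024).

[6] C. Wormell, Sampling pseudospectrum for data-driven matrices, arXiv:2605.15234.

[7] P. J. Bickel, Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā A* 50 (1988).

[8] L. Birgé, P. Massart, Estimation of integral functionals of a density, *Ann. Statist.* 23 (1995).

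[9] G. Kerkyacharian, D. Picard, Estimating nonquadratic functionals of a density using Haar wavelets, *Ann. Statist.* 24 (1996).

[10] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, *IMS Collections* 2 (2008).

[11] V. Koltchinskii, M. Li, Functional estimation in high-dimensional and infinite-dimensional models, preprint, 2023.

[12] V. Koltchinskii, Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank, arXiv:2205.10280.

[13] T. Brailovskaya, R. van Handel, Universality and sharp matrix concentration inequalities, *Geom. Funct. Anal.* 34 (2024); arXiv:2201.05142.

[14] E. Abbe, E. Boix-Adserà, An information-percolation bound for spin synchronization on general graphs, *Ann. Appl. Probab.* 30 (2020); arXiv:1806.03227.

[15] Y. Polyanskiy, Y. Wu, Application of the information-percolation method to reconstruction problems on graphs, *Math. Stat. Learn.* 2 (2020).

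[16] J. Sjöstrand, M. Zworski, Elementary linear algebra for advanced spectral problems, *Ann. Inst. Fourier* 57 (2007).

[17] A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra, Optimality and sub-optimality of PCA I: spiked random matrix models, *Ann. Statist.* 46 (2018).
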